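# Counting under Fixpoints in Trees: A Trichotomy for the XPath Axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counting tree logic of Bárcenas, Genevès, Layaïda and Schmitt keeps its counting operators outside fixpoints. We determine, axis by axis, the cost of letting them in. We consider the alternation-free μ-calculus with converse on finite ordered trees, extended with the operators "more than $k$" and "all but at most $k$" along a chosen set of XPath axes, with $k$ in binary. Satisfiability is 2EXPTIME-complete if the set contains both descendant and ancestor, or both following and preceding. Otherwise, it is EXPSPACE-complete if the set contains following, or preceding, or both sibling axes. In all remaining cases it is EXPTIME-complete. The two higher lower bounds hold for fixed formulas in which only the constants vary.

## 1 Introduction

Numerical constraints keep descriptions of XML trees short. In the condition "more than a million descendants are named $p$", the constant takes only twenty bits. Bárcenas, Genevès, Layaïda and Schmitt [1] introduced a fixpoint logic in which such constraints are placed along *trails*, which are regular paths that may move in every direction. The running time stated for their satisfiability algorithm is exponential in the number of subformulas and polynomial in the constants.

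Their syntax does not allow a counting operator below a fixpoint. Simple recursive definitions break this rule. Suppose that every $p$ node is flagged, that a $q$ node is flagged once more than $k$ of its later siblings are, and that a $q'$ node is flagged once more than $k$ of its earlier siblings are:

$$\mu x.\; p\vee(q\wedge\langle\text{following-sibling}\rangle_{>k}\,x)\vee(q'\wedge\langle\text{preceding-sibling}\rangle_{>k}\,x).$$

Cut the list of siblings in the middle. A new flag on the left may cause one on the right, which causes another on the left, and this can continue for a number of rounds proportional to $k$. The final numbers of flags in the two halves do not reveal whether such an exchange runs to completion.

Whether long exchanges can occur, and how they can be arranged in a tree, depends on the directions in which one counts. We therefore ask along which axes a fixpoint can count within exponential time, and what the other axes cost.

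**Contributions.** Let $\mathcal L(\mathcal A)$ be the alternation-free μ-calculus with converse, extended with "more than $k$" and "all but at most $k$" along the axes in a set $\mathcal A$. These operators may be nested and may occur under fixpoints. The set $\mathcal A$ restricts counting only, so ordinary navigation is always available in all directions.

**Theorem 1.1.** *Let $\mathcal A$ be any set of the nine XPath axes listed in Section 2.2. Satisfiability of $\mathcal L(\mathcal A)$ over finite ordered trees, with constants in binary, is:*

1. *2EXPTIME-complete if $\mathcal A$ contains both descendant and ancestor, or both following and preceding;*
2. *EXPSPACE-complete if case 1 does not apply and $\mathcal A$ contains following, or preceding, or both following-sibling and preceding-sibling;*
3. *EXPTIME-complete otherwise.*

*In cases 1 and 2, hardness holds for one formula in which only the constants vary. In case 3, a formula with $n$ subformula occurrences and constants below $K\ge2$ is decided in time $K^{O(n^2)}$.*

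Thus recursive counting of descendants leaves the complexity unchanged, even when the same fixpoint navigates upward. The following axis is EXPSPACE-hard on its own. It remains in EXPSPACE when combined with both sibling axes and either one of descendant and ancestor.

**Outline.** Section 2 defines the logic. Section 3 uses it to compare long words and derives the lower bounds. Section 4 gives the decision procedure and its analysis. Sections 5 and 6 discuss earlier work and remaining questions.

## 2 Recursive Counting Tree Logic

### 2.1 Trees

Trees are finite, unranked and ordered, and each node carries one proposition. As in [1], the modality $\triangledown$ leads to the first child and $\triangleright$ to the next sibling. Their converses are $\vartriangle$ and $\triangleleft$. An *edge* is a $\triangledown$-edge or a $\triangleright$-edge, so the edges form a binary tree. The words child, descendant and subtree always refer to the unranked tree.

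### 2.2 Axes

We write $a(v)$ for the set of nodes reached from $v$ along the axis $a$. Each axis is given by a regular expression over the modalities.

| Axis | Paths |
|---|---|
| self | $\epsilon$ |
| child | $\triangledown\,\triangleright^*$ |
| parent | $\triangleleft^*\,\vartriangle$ |
| descendant | $\triangledown(\triangledown+\triangleright)^*$ |
| ancestor | $(\vartriangle+\triangleleft)^*\vartriangle$ |
| following-sibling | $\triangleright\,\triangleright^*$ |
| preceding-sibling | $\triangleleft\,\triangleleft^*$ |
| following | $(\epsilon+(\vartriangle+\triangleleft)^*\vartriangle)\triangleright(\triangledown+\triangleright)^*$ |
| preceding | $(\vartriangle+\triangleleft)^*\triangleleft(\epsilon+\triangledown(\triangledown+\triangleright)^*)$ |

In none of these paths is a modality immediately followed by its converse. Hence a fixed deterministic automaton decides whether $w\in a(v)$ by reading the simple path from $v$ to $w$.

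### 2.3 Syntax and Semantics of Formulas

The formulas of $\mathcal L(\mathcal A)$ are

$$\phi::=\top\mid p\mid x\mid\neg\chi\mid\phi\vee\phi\mid\phi\wedge\phi\mid\langle m\rangle\phi\mid\langle a\rangle_{>k}\phi\mid[a]_{\le k}\phi\mid\mu x.\phi,$$

where $m$ is a modality, $a\in\mathcal A$, $k\in\mathbb N$, and $\chi$ is a *closed* formula. The restriction on negation makes the logic alternation-free. We do not require cycle-freeness.

The *diamond* $\langle a\rangle_{>k}\phi$ holds at $v$ if more than $k$ nodes of $a(v)$ satisfy $\phi$. The *box* $[a]_{\le k}\phi$ holds at $v$ if at most $k$ nodes of $a(v)$ fail $\phi$. In the notation of [1], the box is $\langle a\rangle_{\le k}\neg\phi$. Both operators are monotone in $\phi$. The other constructs have their usual meaning, with $\mu$ denoting the least fixpoint. A closed formula is *satisfiable* if it holds at some node of some tree.

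We use two known facts about the counting-free logic. It defines every set of nodes definable in monadic second-order logic (MSO) [6]. Its satisfiability problem is EXPTIME-hard, since Core XPath translates into it linearly [9] and is EXPTIME-hard [13]. This is the lower bound in case 3.

The logic also has a *mirror symmetry*. Reversing the order of siblings exchanges $\triangleright$ with $\triangleleft$, following with preceding, and the two sibling axes. It turns $\langle\triangledown\rangle\phi$ and $\langle\vartriangle\rangle\phi$ into

$$\langle\triangledown\rangle\mu x.\big((\phi\wedge\neg\langle\triangleright\rangle\top)\vee\langle\triangleright\rangle x\big)
\quad\text{and}\quad
\neg\langle\triangleright\rangle\top\wedge\mu x.\big(\langle\vartriangle\rangle\phi\vee\langle\triangleleft\rangle x\big),$$

with $x$ fresh. This translation is linear.

## 3 Application to Comparing Words

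An axis extends to the boundary of the tree or of a sibling list, whereas we want to count inside short blocks. We achieve this by letting a fixpoint treat the blocks in order. A box looking back then ignores the blocks already treated, and a diamond looking ahead ignores those not yet started.

### 3.1 Measuring Blocks

Consider a set of nodes called *cells*, with a strict partial order called *before*, such that the cells before any given cell form a chain. The cells are partitioned into *blocks*. A block is a chain of at least two cells, and every cell outside it is before all of it, after all of it, or incomparable with all of it.

Assume that closed formulas $\mathit{first}$ and $\mathit{last}$ identify the ends of blocks, and that two operators are available:

- $\langle\mathit{aft}\rangle_{>k}\phi$ says that more than $k$ later cells satisfy $\phi$;
- $[\mathit{bef}]_{\le k}\phi$ says that at most $k$ earlier cells fail $\phi$.

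We omit the subscript when $k=0$. Section 3.3 implements these operators with axes.

To show that a cell fails $\mu x.\phi$, we place it in a *trap*. This is a set $Y$ such that $\phi$ is false throughout $Y$ when $x$ denotes the complement of $Y$. That complement is a prefixpoint, so it contains the least fixpoint.

For $\ell\ge2$, define

$$\begin{aligned}
\mathit{Short}&=\mu x.\,[\mathit{bef}]_{\le\ell-1}\big((\mathit{last}\wedge x)\vee\langle\mathit{aft}\rangle(\mathit{last}\wedge x)\big),\\
\mathit{Long}&=\mu x.\,\langle\mathit{aft}\rangle_{>\ell-2}\,[\mathit{bef}]\big(\neg\mathit{last}\vee[\mathit{bef}](\neg\mathit{first}\vee x)\big).
\end{aligned}$$

**Lemma 3.1.** *Short holds at all last cells iff every block has at most $\ell$ cells. Long holds at all first cells iff every block has at least $\ell$ cells.*

*Proof.* By the counted formula we mean the argument of the outermost counting operator. Both "if" directions go by induction on the number of cells before a block $B$.

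For *Short*, the last cell of each earlier block is in the fixpoint, so all cells before $B$ satisfy the counted formula. Hence at most $|B|-1$ cells before the last cell of $B$ fail it. For *Long*, the first cell of each earlier block is in the fixpoint, so all cells of $B$ satisfy the counted formula. Hence the first cell of $B$ counts at least $|B|-1$ cells.

Conversely, suppose $|B|>\ell$. The last cell of $B$ and the cells after it form a trap for *Short*, because the other cells of $B$, at least $\ell$ in number, then fail the counted formula. Suppose $|B|<\ell$. The first cell of $B$ alone is a trap for *Long*, because every cell after $B$ then fails the counted formula. ∎

### 3.2 Comparing Blocks

Now let each cell carry a letter of a fixed alphabet $\Gamma$, and let each letter occur exactly $\ell$ times in each block. Put $N=\ell|\Gamma|$. Suppose the blocks are grouped into disjoint pairs $(U,V)$, where the cells before $V$ are exactly those in $U$ or before $U$. Closed formulas $\mathsf U$, $\mathsf V$ and $\gamma$ identify the role and the letter of a cell. Define

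$$\begin{aligned}
\mathit{open}&=\mathsf U\wedge[\mathit{bef}](\neg\mathit{last}\vee x),\\
\mathit{done}&=(\mathsf U\wedge x)\vee(\mathsf V\wedge\langle\mathit{aft}\rangle\mathit{open}),\\
\mathit{send}&=\mathit{open}\wedge\langle\mathit{aft}\rangle_{>N-2}\big(\mathit{open}\vee(\mathsf V\wedge x)\big),\\
\mathit{receive}&=\mathsf V\wedge[\mathit{bef}](\mathsf U\vee x)\wedge\bigvee_{\gamma\in\Gamma}\big(\gamma\wedge[\mathit{bef}]_{\le\ell-1}(\neg\gamma\vee\mathit{done})\big),\\
\mathit{Equal}&=\mu x.\,(\mathit{send}\vee\mathit{receive}).
\end{aligned}$$

Informally, $U$ sends one letter at a time and waits for $V$ to acknowledge it.

**Lemma 3.2.** *Equal holds at all cells iff the two blocks of every pair spell the same word.*

*Proof.* Write $U_i$ and $V_i$ for the $i$-th cells of $U$ and $V$.

Suppose all pairs agree. By induction on the number of cells before $U$, we may assume that these cells are all in the fixpoint. Then every cell of $U$ is open, and every cell before $U$ is done. We show that $U_1,V_1,U_2,V_2,\dots$ enter the fixpoint in turn.

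The cell $U_i$ counts the $N-i$ later cells of $U$ and the cells $V_1,\dots,V_{i-1}$, so it satisfies *send*. Let $\gamma$ be the letter of $V_i$. The cells before $V_i$ that are not done lie among

$$U_{i+1},\dots,U_N,\;V_1,\dots,V_{i-1}.\tag{1}$$

Exactly $\ell-1$ of these carry $\gamma$, so $V_i$ satisfies *receive*.

Conversely, let $U$ and $V$ first differ at position $i$. They have the same letter counts, so $i<N$. Let $Y$ consist of $U_{i+1},\dots,U_N$ and all cells after $U$ other than $V_1,\dots,V_{i-1}$. We check that $Y$ is a trap.

- Since $U_N\in Y$, no cell after $U$ is open. So no such cell satisfies *send*.
- For $j>i$, the cell $U_j$ counts at most $(N-j)+(i-1)\le N-2$ cells.
- None of the cells (1) is done, and now $\ell$ of them carry the letter of $V_i$. So $V_i$ fails *receive*.
- For $j>i$, the cell $V_j$ fails $[\mathit{bef}](\mathsf U\vee x)$.
- Suppose $(U',V')$ is another pair with $V'$ after $U$. Then $U'$ is after $U$ and lies in $Y$. It supplies $\ell$ cells of each letter that are not done, so every cell of $V'$ fails *receive*. ∎

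### 3.3 Lower Bounds

**Theorem 3.3.** *Satisfiability is 2EXPTIME-hard for {descendant, ancestor} and for {following, preceding}. It is EXPSPACE-hard for {following-sibling, preceding-sibling}, for {following}, and for {preceding}. Each reduction changes only the binary constants of a fixed formula.*

*Proof.* Alternating exponential space equals 2EXPTIME [7]. By padding, some 2EXPTIME-complete language $\Lambda\subseteq\{0,1\}^+$ is accepted in alternating space $2^{|w|}$. Given $w$, let $\ell$ be the number with binary expansion $1w$.

There is a fixed alternating machine that, started on the left end marker of the tape $\vdash\mathtt 1^\ell\dashv$, stays on this tape and accepts iff $w\in\Lambda$. It first recovers $w$ from $\ell$ and then runs the machine for $\Lambda$. We assume that universal configurations have two successors.

Write configurations as words of length $\ell+2$, and let $\Gamma$ be their alphabet together with a new letter $\#$. No letter occurs more than $\ell$ times in a configuration. Hence each configuration $c$ extends to a word $c\#c'$ in which every letter of $\Gamma$ occurs exactly $\ell$ times.

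A *segment* is a sequence of nodes whose labels spell three words over $\Gamma$, called tracks 0, 1 and 2. The *content* of a track is its prefix before the first $\#$. Consider a finite tree of segments in which every inner segment has two ordered successors. We impose three conditions.

**(R)** Every letter occurs at least twice on every track, and the content of track 0 is a configuration. In the root segment it is an initial configuration, and no $\mathtt 1$ occurs after it on that track. In a leaf segment it is accepting. In an inner segment, the contents of tracks 1 and 2 are its two successors if it is universal, and two copies of one successor if it is existential.

**(L)** Every letter occurs exactly $\ell$ times on every track.

**(E)** For $i=1,2$, track $i$ of an inner segment equals track 0 of its $i$-th successor.

Such a tree exists iff $w\in\Lambda$.

In each layout below, the shape of the tree and (R) are fixed MSO conditions, as are all the markers we need. They are therefore expressed by fixed counting-free formulas. For (L), apply Lemma 3.1 once for each track and letter, taking the occurrences within a segment as a block. For (E), apply Lemma 3.2 once for each $i$ and each parity. The pairs then consist of an inner segment whose depth has that parity and its $i$-th successor. The only constants are $0$, $\ell-1$, $\ell-2$ and $N-2$. It remains to lay out the segments and implement the two operators.

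*Descendant and ancestor.* Make each segment a downward path, and attach its successors to its last node. Order cells from ancestors to descendants, and put

$$\langle\mathit{aft}\rangle_{>k}\phi=\langle\text{descendant}\rangle_{>k}(\mathit{cell}\wedge\phi),\qquad
[\mathit{bef}]_{\le k}\phi=[\text{ancestor}]_{\le k}(\neg\mathit{cell}\vee\phi).$$

*Following and preceding.* In the previous layout, give each node a new first child and a new last child. These leaves are its *left copy* and *right copy*.

Among left copies in document order, those of a segment are consecutive, and those of its first successor come next. Use left copies as cells for (L), and for (E) with $i=1$, implementing *aft* by following and *bef* by preceding. Among right copies in reverse document order, those of the second successor come next. Use right copies for $i=2$, with the two axes exchanged.

For EXPSPACE, start from a deterministic machine and an EXPSPACE-complete language. Drop track 2 and give each inner segment one successor.

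*Both sibling axes.* Put all segments consecutively in one list of siblings. The two axes implement *aft* and *bef*.

*Following alone.* Put all segments on one downward path, add left and right copies, and take the cells on the path. The left copies following the left copy of $v$ belong to the path nodes below $v$. The right copies following the right copy of $v$ belong to the path nodes above $v$.

For $\langle\mathit{aft}\rangle_{>k}\phi$, move to the left copy and count the following left copies whose parent is a cell satisfying $\phi$. For $[\mathit{bef}]_{\le k}\phi$, move to the right copy and use a box to bound the number of following right copies whose parent is a cell failing $\phi$. These moves need no counting and are positive in $\phi$.

The case of preceding follows by mirror symmetry. ∎

## 4 Satisfiability Algorithm

### 4.1 Overview

We evaluate a formula with one token that walks through the tree and marks subformulas as it finds them true. A tree automaton guesses what the token knows each time it crosses an edge. The size of this automaton is governed by the number of crossings.

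We bound that number by studying a shortest walk. In case 3, every edge is crossed $O(n)$ times. In case 2, some edges may be crossed exponentially often. We show that the part of the tree where this happens has limited branching, so that it can be explored in exponential space.

### 4.2 Preliminaries

By replacing $\phi$ with $\mu x.(\phi\vee\langle\triangledown\rangle x\vee\langle\triangleright\rangle x)$, we may ask whether $\phi$ holds at the root. Let $n$ be the number of its subformulas, counting different occurrences separately. Let $K\ge2$ exceed all its constants.

**Events.** A *guess* assigns to each node a set of subformulas of the form $\neg\chi$. A *marking* is a set of pairs $(v,\psi)$ of a node and a subformula. Given a guess and a marking, the pair $(v,\psi)$ is *enabled* in the following cases:

- $\psi$ is $\top$, or the label of $v$, or a negation guessed at $v$;
- $\psi$ is a disjunction, conjunction, modal formula or counting formula, and it holds at $v$ when each immediate subformula is read as the set of nodes where it is marked;
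- $\psi$ is $\mu x.\psi'$ or a variable bound by it, and $(v,\psi')$ is marked.

*Firing* an enabled, unmarked pair adds it to the marking. Enabling is monotone in the marking. Hence all maximal firing sequences from the empty marking fire the same pairs, which we call *events*.

A guess is *correct* if it assigns $\neg\chi$ to $v$ exactly when $(v,\chi)$ is not an event. Nested least fixpoints may be computed simultaneously (Bekić's principle). So, by induction on the nesting of negations, there is exactly one correct guess, and under it a closed subformula $\chi$ holds at $v$ iff $(v,\chi)$ is an event.

**Tours.** A *tour* is a walk along edges, from the root back to the root, that fires all events of the correct guess. Each event is fired while it is enabled and the walk is at its node.

Removing an edge $e$ leaves two *sides*, of which the upper one contains the root. If the tour descends $e$ exactly $r=r(e)$ times, it has the form

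$$O_0\,I_1\,O_1\cdots I_r\,O_r.$$

The *inner excursions* $I_j$ are on the lower side, and the *outer excursions* $O_j$ are on the upper side. For $1\le j<r$, we may replace $I_jO_jI_{j+1}$ by

$$(I_jI_{j+1})\,O_j\qquad\text{or}\qquad O_j\,(I_jI_{j+1}).\tag{2}$$

Either replacement gives a walk that saves one descent of $e$ and changes no other $r(e')$. The new walk is a tour provided that its firings are still enabled.

**Summaries.** Let $\theta$ be a counting subformula with argument $\psi$. If $\theta$ is a diamond, a *hit* for $\theta$ is a node where $\psi$ is marked. If $\theta$ is a box, it is a node where $\psi$ is unmarked.

Consider a side of an edge, and let $v$ be the endpoint on that side. The *summary* of the side records the subformulas marked at $v$. For each $\theta$ and each state $q$ of the automaton for its axis, it also records a number capped at $K$. This is the number of hits on the side whose simple path from $v$ is accepted from $q$.

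The following properties are immediate.

- **(S1)** The summary can be computed from the marks at $v$ and the summaries of the sides beyond the other edges at $v$.
- **(S2)** The pairs enabled at $v$ can be computed from the label, guess and marks at $v$ and the summaries of the sides beyond all its edges.
- **(S3)** A summary has $O(n\log K)$ bits. As the marking grows, each entry changes monotonically, so the summary changes $O(nK)$ times.

### 4.3 The Algorithm

We define a tree automaton whose runs assign states to edges. Its labels are the propositions of $\phi$ and one additional proposition. A *state* consists of:

- the type of the edge, $\triangledown$ or $\triangleright$;
- an initial and a final summary for each side;
- a *crossing sequence* of $2r$ summaries, one for each crossing, describing the side that the token is leaving.

We call $r$ the *length* of the state.

A transition at a node $v$ relates its label to the states of its at most three edges. It is allowed if there are a guess at $v$ and a *history*, that is, a sequence of arrivals, firings and departures at $v$, satisfying four conditions.

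1. The history is empty, or it begins with an arrival and ends with a departure along the upper edge. Every other departure is immediately followed by an arrival along the same edge, and there are no further arrivals. At the root, the opening arrival and closing departure are omitted. The crossings of each edge carry the summaries of its crossing sequence, in order.
2. Every firing is new and is enabled according to (S2). Every departure carries the summary given by (S1). Both computations use the marks fired so far and the latest summary received along each edge, or the initial summary if none has been received.
3. The initial summaries of the sides containing $v$ follow by (S1) from the initial summaries beyond its edges, with no marks at $v$. The same holds for the final summaries, with the final marks.
4. Under the final marks and summaries, every enabled pair at $v$ is marked, and $\neg\chi$ is guessed iff $\chi$ is unmarked. At the root, which has no $\triangleright$-edge, $\phi$ is marked.

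The algorithm restricts the states to length at most $R$ and tests the automaton for emptiness. For $R\ge n$, this takes time $K^{O(nR)}$. A single transition can be checked in space polynomial in $n$, $R$ and $\log K$.

### 4.4 Soundness and Completeness

**Lemma 4.1.** *If the automaton has a run on a tree, then $\phi$ holds at its root. If $\phi$ holds at the root, then every tour gives a run whose state on each edge $e$ has length $r(e)$.*

*Proof.* For the second claim, record the true summaries along the tour.

For the first, splice the histories together from the leaves upward, inserting the $j$-th excursion below an edge after the $j$-th descent of that edge. By condition 1, this produces a single walk. By condition 3 and induction on the size of a side, the initial and final summaries are true.

A side does not change while the token is away from it. So condition 2 and induction on time show that every summary carried is true and every firing is enabled. By condition 4, the firing sequence is maximal, the guess is correct, and $\phi$ holds at the root. ∎

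**Lemma 4.2.** *Every tour can be changed into one with $r(e)=O(nK)$ for all $e$, without increasing any $r(e)$.*

*Proof.* Suppose the upper side of $e$ has the same summary during $I_j$ and $I_{j+1}$. Apply the first replacement in (2). By (S1) and (S2), the firings of $I_{j+1}$ remain enabled. Those of $O_j$ remain enabled by monotonicity. When no such replacement is possible, (S3) gives the bound. ∎

Taking $R=O(nK)$ proves the upper bound in case 1.

### 4.5 Shortest Tours

From now on, assume that case 1 does not apply. By mirror symmetry, we may assume that preceding is not in $\mathcal A$. Fix a tree whose root satisfies $\phi$, together with its correct guess.

Write $<$ for postorder, $D(v)$ for the set of proper descendants of $v$, and $F(v)$ for the set of nodes following $v$. The set $D(v)$ is an interval of postorder that ends just before $v$. If $w\in F(v)$, then $v<w$. If $v<y$, then $F(v)\supseteq F(y)$.

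Let $\theta$ count along following, and call the events $(v,\theta)$ the *$\theta$-events*. By the last inclusion, the nodes where $\theta$ is enabled always form an initial segment of postorder if $\theta$ is a diamond, and a final segment if it is a box. We can therefore fix a maximal firing sequence, the *reference sequence*, with the following property.

**(M)** For each $\theta$ that counts along following, the $\theta$-events fire in increasing postorder if $\theta$ is a diamond, and in decreasing postorder if $\theta$ is a box.

We now draw *dependencies* between events, all directed forward in the reference sequence. If the formula of an event does not count along following, we draw a dependency to it from every earlier event that its enabling condition consults.

For $\theta=\langle\text{following}\rangle_{>k}\psi$ or $\theta=[\text{following}]_{\le k}\psi$, we draw fewer. List the nodes in the order in which $\psi$ fires at them, placing last those where it never fires.

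- If $\theta$ is a diamond, let $W(v)$ consist of the first $k+1$ nodes of $F(v)$ in this list. We say that $v$ *needs* the nodes of $W(v)$.
- If $\theta$ is a box, let $W(v)$ consist of the last $k$ nodes of $F(v)$ in this list. We say that $v$ *needs* the nodes of $F(v)\setminus W(v)$.

If $F(v)$ has too few nodes, take $W(v)=F(v)$. In either case, an event $(v,\theta)$ is enabled once $\psi$ has fired at all nodes that $v$ needs. In the reference sequence, it comes after these firings.

Draw a *link* from each $\theta$-event to the next one. For each node $w$, draw a *$\theta$-wire* from $(w,\psi)$ to the first $\theta$-event whose node needs $w$, if there is one. A wire goes from its *tail* to its *head*. When discussing positions, we identify these events with their nodes. A wire with head $h$ and tail $w$ *passes over* a node $y$ if $h<y$ and $w\in F(y)$.

**Lemma 4.3.** *Every ordering of the events that respects the dependencies is a firing sequence satisfying (M). At most $nK$ wires pass over any node.*

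*Proof.* The links enforce (M). If $(v,\theta)$ is an event and $v$ needs $w$, then a wire followed by links leads from $(w,\psi)$ to $(v,\theta)$. So $\theta$-events are enabled when their turn comes. The other events are enabled by monotonicity.

Let a $\theta$-wire from $w$ to $h$ pass over $y$. We show that $w\in W(y)$. For a diamond, $w$ is among the first $k+1$ nodes of $F(h)$, and hence among the first $k+1$ nodes of its subset $F(y)$. For a box, $(y,\theta)$ is an event that fires before $(h,\theta)$, so $y$ does not need $w$. Finally, a $\theta$-wire is determined by its tail, and $|W(y)|\le K$. ∎

Fix a shortest tour among those that respect the dependencies.

**Lemma 4.4.** *For every edge and every $1\le j<r$, some dependency leads from an event of $I_j$ to an event of $O_j$, and some dependency leads from an event of $O_j$ to an event of $I_{j+1}$.*

*Proof.* Otherwise, one of the replacements (2) gives a shorter walk that respects the dependencies. By Lemma 4.3, this walk is a tour. ∎

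### 4.6 Complexity: Exponential Time

**Theorem 4.5.** *In case 3, satisfiability is decidable in time $K^{O(n^2)}$.*

*Proof.* There are no links or wires in this case. Consider the $\triangledown$-edge below a node $u$, whose lower side is $D(u)$. If descendant is not in $\mathcal A$, every dependency out of $D(u)$ ends at $u$. If ancestor is not in $\mathcal A$, every dependency into $D(u)$ starts at $u$. One of these alternatives holds, so by Lemma 4.4 each of $O_1,\dots,O_{r-1}$ fires an event at $u$. Hence $r-1\le n$.

Next consider the $\triangleright$-edge from $u$ to its next sibling, and let $v$ be their parent. By the bound just proved, at most $n$ of $O_1,\dots,O_{r-1}$ visit $v$. The others stay in the subtrees of $u$ and its earlier siblings.

A dependency between those subtrees and the lower side either involves an event at $u$ or comes from a sibling axis. The two sibling axes give dependencies in opposite directions, and one of them is absent. By Lemma 4.4, each of the remaining excursions fires an event at $u$. Hence $r-1\le2n$.

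By Lemma 4.1, it suffices to run the algorithm with $R=2n+1$. ∎

### 4.7 Complexity: Exponential Space

The excursions *of a node* $u$ are those of the $\triangledown$-edge below it. Call $u$ *heavy* if the tour descends this edge more than $7n^2$ times, and *light* otherwise. Leaves are light.

We will show that two heavy siblings force the tour to alternate between two places. By (M), the events of each formula counting along following sweep through the tree in one direction. Roughly, alternations in disjoint subtrees require two sweeps in the same direction, while nested alternations require opposite directions. A large branching family of heavy nodes would require both.

A wire *leaves* $u$ if only its tail is in $D(u)$. Its head is then smaller than every node of $D(u)$. A wire *enters* $u$ if only its head is in $D(u)$. Its tail then follows every node of $D(u)$.

Call an index $1\le j<r$ *ordinary* for $u$ if $O_j$ fires no event at $u$ or at the node just before $D(u)$ in postorder. All but at most $2n$ indices are ordinary.

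A link that crosses the boundary of $D(u)$ has its outer endpoint at one of these two nodes. Any crossing dependency with a different outer endpoint is a wire, or comes from the descendant or ancestor axis. For an ordinary index $j$, Lemma 4.4 therefore gives:

- **(O)** Either $O_j$ fires the head of a wire leaving $u$, or descendant is in $\mathcal A$ and $O_j$ visits the parent of $u$.
- **(I)** Either $I_{j+1}$ fires the head of a wire entering $u$, or ancestor is in $\mathcal A$ and $O_j$ visits the parent of $u$.

A *zigzag at $v$* consists of a child $c$ of $v$ and three wires, listed in the order in which the tour fires their heads, such that:

- each wire has an endpoint in $D(v)$;
- the two outer wires are $\theta$-wires and the middle one is a $\theta'$-wire, for some $\theta$ and $\theta'$;
- either the outer wires are designated *left* and the middle one *right*, or conversely;
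- the head of a left wire is smaller than every node of $D(c)$, and the tail of a right wire follows every node of $D(c)$.

The *colour* of a zigzag consists of $\theta$, $\theta'$ and the designation. There are at most $2n^2$ colours. A colour, or a zigzag of that colour, is *mixed* if one of $\theta,\theta'$ is a diamond and the other is a box.

**Lemma 4.6.** *If $v$ has two heavy children $b<b'$, there is a zigzag at $v$ with $c\in\{b,b'\}$.*

*Proof.* Put $t=2n+3$. A heavy node has at least $7n^2-2n\ge nt$ ordinary indices. Note also that if an excursion $O_j$ of a child of $v$, with $1\le j<r$, visits $v$, then it contains a whole outer excursion of $v$ lying between two inner ones.

Suppose first that descendant is not in $\mathcal A$, and consider the excursions of $b'$. By (O), there are a formula $\theta$ and ordinary indices $j_1<\dots<j_t$ such that each $O_{j_i}$ fires the head of a $\theta$-wire leaving $b'$. Take the wires for $j_1$ and $j_t$ as the outer wires.

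- Suppose some $I_{j_i+1}$ with $1<i<t$ fires the head of a wire entering $b'$. Take this as the middle wire, designate it right, and put $c=b'$.
- Otherwise, by (I), the $2n+1$ excursions $O_{j_2},\dots,O_{j_{t-1}}$ all visit $v$. One of them contains an outer excursion of $v$ whose index is ordinary for $v$. By (O), it fires the head of a wire leaving $v$. Take this as the middle wire, designate it left, and put $c=b$. The outer wires qualify as right wires because their tails lie in $D(b')$.

Suppose now that descendant is in $\mathcal A$, so that ancestor is not. Consider the excursions of $b$. By (I), there are a formula $\theta$ and ordinary indices $j_1<\dots<j_t$ such that each $I_{j_i+1}$ fires the head of a $\theta$-wire entering $b$. Again take the wires for $j_1$ and $j_t$ as the outer wires.

- Suppose some $O_{j_i}$ with $i>1$ fires the head of a wire leaving $b$. Take this as the middle wire, designate it left, and put $c=b$.
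- Otherwise, by (O), all of $O_{j_2},\dots,O_{j_t}$ visit $v$. One of $O_{j_2},\dots,O_{j_{t-1}}$ contains an outer excursion of $v$ whose index is ordinary for $v$. The next inner excursion of $v$ ends at the latest during $O_{j_t}$. By (I), it fires the head of a wire entering $v$. Take this as the middle wire, designate it right, and put $c=b'$. The outer wires qualify as left wires because their heads lie in $D(b)$. ∎

**Lemma 4.7.** *Let $Z$ be a zigzag at $v$.*

1. *All heads of $Z$ are smaller than $v$. If $v\in F(y)$ and $D(v)$ contains no endpoint of a wire passing over $y$, then all heads of $Z$ are at least $y$.*
2. *If all heads of $Z$ are smaller than all heads of a zigzag $Z'$ of the same colour, then this colour is not mixed.*
3. *If all heads of a zigzag $Z'$ of the same colour are larger than the left heads of $Z$ and smaller than its right heads, then this colour is mixed.*

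*Proof.* Each wire of $Z$ has an endpoint in $D(v)$, and its head is smaller than its tail. So its head is smaller than $v$. If $v\in F(y)$, the tail lies in $F(y)$. Under the further assumption in item 1, the wire does not pass over $y$, so its head is at least $y$.

In items 2 and 3, the outer heads of $Z$ lie strictly on one side of those of $Z'$. By (M), both outer heads of one zigzag fire before both outer heads of the other. The two middle heads then fire in that same order.

In item 2, the middle heads are ordered in the tree in the same way as the outer heads, so $\theta$ and $\theta'$ sweep in the same direction. In item 3, they are ordered in the opposite way, so $\theta$ and $\theta'$ sweep in opposite directions. ∎

We measure branching by a Strahler number. A light node has *rank* 0. A heavy node has rank $\max(s_1,s_2+1)$, where $s_1\ge s_2$ are the two largest ranks among its children, and missing values count as 0.

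If $u$ has rank at least $s+1\ge2$, then some node of its subtree has two children of rank at least $s$. To find it, descend repeatedly to a child of largest rank. By iteration, for $s,d\ge1$, a node of rank at least $s+d$ has $2^d$ pairwise incomparable proper descendants of rank at least $s$.

Let $d$ be the least integer with $2^d>2n^2(2nK+3)$, and put

$$J=nK+2n^2+1,\qquad H=(J+1)(d+1).$$

**Lemma 4.8.** *Every node has rank less than $H$.*

*Proof.* We first show that every node $u_1$ of rank at least $J(d+1)+1$ has a mixed zigzag at some node of its subtree.

For $i=1,\dots,J$, suppose we have a node $u_i$ of rank at least $(J-i+1)(d+1)+1$. Choose a node $v_i$ in its subtree with two children of rank at least $(J-i+1)(d+1)$. Lemma 4.6 gives a zigzag $Z_i$ at $v_i$ whose child $c_i$ is one of these two. Let $y_i$ be the smallest node of $D(c_i)$.

The node $c_i$ has $2^d$ pairwise incomparable proper descendants of rank at least $(J-i)(d+1)+1$. Since $2^d>2nK+7$, we can choose $u_{i+1}$ among them so that its subtree avoids:

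- the node $y_i$;
- the at most $2nK$ endpoints of wires passing over $y_i$;
- the at most six endpoints of the wires of $Z_i$.

For $j>i$, every wire of $Z_j$ has an endpoint in the subtree of $u_{i+1}$. Hence no two of these zigzags share a wire. Put $z=u_{J+1}$. By Lemma 4.3, at least $J-nK>2n^2$ of the zigzags have no wire passing over $z$. Choose two of them, $Z_i$ and $Z_j$ with $i<j$, of the same colour.

The subtree of $u_{i+1}$ lies in $D(c_i)$ and avoids $y_i$, so $v_j\in F(y_i)$. By Lemma 4.7(1), all heads of $Z_j$ are at least $y_i$. They are therefore larger than the left heads of $Z_i$.

A right wire of $Z_i$ has its tail in $F(z)$, because $z\in D(c_i)$. It does not pass over $z$, so its head is at least $z$. This head lies outside the subtree of $u_{i+1}$, which is an interval of postorder containing both $z$ and $v_j$. So the head is larger than $v_j$, and hence larger than all heads of $Z_j$. By Lemma 4.7(3), $Z_i$ is mixed.

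Now suppose some node has rank at least $H=J(d+1)+1+d$. Applying the first part to $2^d$ of its descendants gives mixed zigzags at $2^d$ pairwise incomparable nodes. More than $2nK+1$ of them have the same colour. Let $Z$, at $v$, be the leftmost of these.

The wires passing over $v$ have at most $2nK$ endpoints. So another of these zigzags, $Z'$, is at a node $v'\in F(v)$ such that $D(v')$ contains none of those endpoints. By Lemma 4.7(1), the heads of $Z$ are smaller than $v$, and those of $Z'$ are at least $v$. This contradicts Lemma 4.7(2). ∎

**Theorem 4.9.** *Outside case 1, satisfiability is in EXPSPACE.*

*Proof.* Apply Lemma 4.2 to the fixed tour, keeping the original heavy nodes and ranks. Lemma 4.1 gives a run in which every state has length $O(nK)$. The state on the $\triangledown$-edge below a light node is *short*, meaning that it has length at most $7n^2$.

A nondeterministic machine searches for a run as follows. It keeps a table of short states, initially empty, and $2H+1$ registers, each able to hold one state of length $O(nK)$. It repeatedly guesses a transition whose lower states are already stored. It then stores the upper state in a register or, if that state is short, possibly in the table. It accepts when it finds a root transition. Every stored state is produced by a partial run on a finite tree, so acceptance implies satisfiability.

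Conversely, the machine can reconstruct the run above. It treats the light inner nodes from the bottom up, entering the state below each one in the table, and finishes at the root. We claim that the state below a heavy node of rank $s$ can be obtained with $2s+1$ registers, once the states below its light descendants are in the table. For a child of rank 0, one register suffices to copy its state from the table, and a leaf needs no state.

Let $s_1\ge s_2$ be the two largest ranks among the children. First compute and retain the state below a child of rank $s_1$. Then scan the children from right to left. Keep the state of the current $\triangleright$-edge in a second register, and compute the states below the other children as they are needed. By induction, this uses at most

$$\max(2s_1+1,\;2s_2+3)=2s+1$$

registers. By Lemma 4.8, the same procedure treats any node with at most $2H+1$ registers.

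The table occupies space $K^{O(n^3)}$, and the registers occupy space polynomial in $n$ and $K$. Both are exponential in the input length. Savitch's theorem removes the nondeterminism. ∎

This completes the proof of Theorem 1.1.

## 5 Related Work

**Counting over trees.** The closest work is [1], whose counting operators we have used. That logic allows more general trails than single axes, but excludes nested counting, counting under fixpoints, and formulas that are not cycle-free. It treats recursive counting of children by expansion, at a cost exponential in the values of the constants. Exponential-time procedures were later given for counting children [2] and for counting over the whole tree with binary constants [3]. Seidl et al. [14] combine fixpoints with Presburger constraints on children.

In [2, 3, 14], the sets counted from different nodes are disjoint or equal. The exchange in Lemma 3.2 relies on long chains of sets ordered by inclusion. We know of no earlier classification of recursive counting by axes.

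Bednarczyk, Charatonik and Kieroński [4] prove that two-variable logic with counting is EXPSPACE-complete on finite trees. That logic has no fixpoints, and its lower bound holds without counting. Counting LTL is also EXPSPACE-complete [12]. Its counts stop at the witness of an until formula, whereas ours range over an entire axis.

**Counting over graphs.** The graded μ-calculus counts immediate successors. It is EXPTIME-complete with binary constants [11], and remains so with converse modalities [5]. Theorem 1.1 gives the same bound on finite trees in case 3, and shows that cases 1 and 2 are EXPSPACE-hard.

**Techniques.** Cutting and splicing walks at crossing sequences is classical [10], as is the use of Strahler numbers to evaluate trees with few registers [8]. What is specific to the present problem is the comparison of words by thresholds in Section 3, and the analysis of wires that bounds the Strahler number in Section 4.7.

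## 6 Conclusion

We have classified satisfiability for alternation-free recursive counting with binary constants, on finite ordered trees, for every set of the nine XPath axes. In case 3, the running time for a fixed formula is polynomial in the values of its constants. Such a bound is impossible in case 1, by the time hierarchy theorem, and in case 2 it would imply EXPTIME = EXPSPACE.

Three extensions remain open. Our upper bounds use the firing order of a least fixpoint and do not cover alternating fixpoints. Our lower bounds use both boxes and diamonds under recursion, so the fragment with diamonds alone may be easier. Finally, one may ask for a classification of all fixed sets of regular trails.
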